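# Guilt-by-Association under Heterophily: A Sharp Complexity Threshold for the FaBP System

Claude

*Autonomous unpublished manuscript*

**Abstract.** Is a network harder to label when opposites attract? FaBP, the linearized Belief Propagation of Koutra et al., handles homophily and heterophily with one linear system, and only the sign of the homophily factor $h$ tells them apart. We show that this sign matters for computation.

Fix a rational $h\in(-\frac12,\frac12)$, and consider unweighted graphs of maximum degree $\Delta\ge3$ whose FaBP matrix is positive definite. For $h\ge-\frac1{2(\Delta-1)}$, known solvers give the labels in nearly linear time. For every smaller $h$ we prove two results: (a) computing the labels is as hard as solving *arbitrary* sparse linear systems, up to factors polylogarithmic in size, condition number and accuracy; (b) unconditionally, on some $n$-node graphs, no rescaled diagonally dominant matrix approximates the FaBP matrix spectrally within a factor better than $2^{\Omega(n)}$. The threshold is the one at which approximate counting for the antiferromagnetic Ising model becomes hard.

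**Keywords:** Belief Propagation, heterophily, Bethe Hessian, linear systems, Laplacian solvers, fine-grained complexity

## 1 Introduction

Friends tend to resemble each other, while trading partners often do not. Koutra et al. [12] showed that Random Walk with Restarts (RWR), graph-based Semi-Supervised Learning (SSL) and linearized Belief Propagation (FaBP) lead to similar linear systems. Of the three, only FaBP also covers heterophily. Its beliefs $\mathbf b$ solve

$$\mathbf H\mathbf b=\boldsymbol\phi,\qquad \mathbf H=\mathbf I+a\mathbf D-c'\mathbf A,\qquad a=\frac{t^2}{1-t^2},\quad c'=\frac{t}{1-t^2},\quad t=2h. \tag{1}$$

Here $\mathbf A$ and $\mathbf D$ are the adjacency and degree matrices, $\boldsymbol\phi$ holds the priors, and $h$ is the "about-half" homophily factor. Heterophily means $h<0$.

The system is meaningful whenever $\mathbf H$ is positive definite. This is exactly when the quadratic energy behind (1) has a unique minimizer, and exactly when the damped iteration $\mathbf b\leftarrow\mathbf b+\omega(\boldsymbol\phi-\mathbf H\mathbf b)$ converges, for all priors, for small $\omega>0$. We study the following task, for fixed $\Delta$ and $h$.

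**Classify$(\Delta,h)$**

**Given:** a simple unweighted graph with $n$ nodes and maximum degree at most $\Delta$; priors $\boldsymbol\phi\in\{-1,0,1\}^n$; a number $U\ge2$ with $\mathbf H\succeq\mathbf I/U$

**Find:** a label for every node $i$, equal to the sign of $b_i$ whenever $|b_i|\ge1/U$

Nodes with nonzero prior are called *seeds*. Scaling all priors does not change any sign, so taking them to be $\pm1$ is a normalization.

Does heterophily come for free? Is FaBP always an SSL problem in disguise? If not, where does the correspondence stop? Our answers, for fixed rational $h$ and $\Delta\ge3$, are the following.

- *Threshold:* Classify$(\Delta,h)$ takes nearly linear time for $h\ge-\frac1{2(\Delta-1)}$. For every smaller $h$ it is equivalent to solving general sparse linear systems.
- *Universality:* beyond the threshold, every sparse positive definite matrix is, up to scale and a small error, a Schur complement of the FaBP matrix of an unweighted graph of nearly the same size.
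- *Correspondences:* under homophily, a positive definite FaBP system is a reweighted SSL system. Beyond the threshold, it can be exponentially far from all such systems.

The hard range lies outside the sufficient convergence conditions of [12], so it does not conflict with the running times reported there.

## 2 Related Work

**Linearized BP.** FaBP was introduced in [12] and extended to several classes in [9]. Both papers study when the power method converges. The matrix $\mathbf H$ is also known as the Bethe Hessian [21, 17], and its spectrum is used for community detection; see [7] for recent work. The range in which walk expansions converge absolutely is called walk-summability [14].

**Fast solvers.** Symmetric diagonally dominant (SDD) systems can be solved in nearly linear time [20]. This extends to M-matrices through diagonal scaling [5, 1]. The easy half of our threshold is an application of these results. For general sparse systems we know of no nearly linear algorithm; see [16, 15] for fast general solvers.

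**Hard linear systems.** The closest work is by Kyng and Zhang [13]. They proved that two-commodity Laplacians, truss stiffness matrices and total variation matrices are as hard as general systems. Ding et al. [6] did the same for Laplacians of two-dimensional complexes. We use their notion of hardness.

**Ising thresholds.** Let $t$ be the hyperbolic tangent of the coupling of a zero-field Ising model of maximum degree $\Delta$. Its partition function can be approximated efficiently for all $t>0$ [10] and for $-1/(\Delta-1)<t<0$ [18]. For $t<-1/(\Delta-1)$ this is impossible unless NP = RP [19, 8]. We find the same picture after linearization, with general linear systems in the role of NP. Our proof does not use these results.

**Borrowed techniques.** Weak couplings between nearly singular blocks come from Hamiltonian complexity [11], where unweighted graphs have also been used [4]. Contracting maps that cover an interval give exponential precision, as in [2]. Splitting long equations follows [13], and the description of rescaled SDD matrices by two-sparse factors is from [3]. The main new ingredient is the density result of Section 4, which holds all the way down to the threshold.

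*Summary:* We know of no earlier completeness result for linear systems specified by an unweighted graph and one fixed scalar, and of none that locates a threshold. Table 1 shows the resulting picture.

Table 1: Positive definite FaBP systems on graphs of maximum degree $\Delta$.

| Range of $t=2h$ | Matrix | Cost of the labels |
|---|---|---|
| $0<t<1$ | SDD after scaling | nearly linear |
| $-\frac1{\Delta-1}\le t\le0$ | SDD | nearly linear |
| $-1<t<-\frac1{\Delta-1}$ | universal | that of general sparse systems |

## 3 Theorems and Correspondences

Table 2 lists the notation. Implicit constants depend only on $\Delta$ and $h$. Time counts arithmetic operations, and $\tilde O$ hides factors polylogarithmic in the input size and in $U$.

Table 2: Main symbols.

| Symbol | Meaning |
|---|---|
| $t$, $s$, $q$ | $2h$, the absolute value of $t$, and $\Delta-1$ |
| $\mathbf H_G$ | the matrix (1) of the graph $G$ |
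| $\lVert\cdot\rVert$, $\preceq$ | Euclidean or spectral norm; positive semidefinite order |
| scaled-SDD | $\mathbf Z\mathbf P\mathbf Z$ is SDD, with nonnegative diagonal, for some positive diagonal $\mathbf Z$ |
| hard range | $t<0$ and $qs>1$, that is, $-\frac12<h<-\frac1{2(\Delta-1)}$ |

Our benchmark is the following problem.

**Solve**

**Given:** an invertible integer matrix $\mathbf B$ with $m$ nonzero entries, an integer vector $\mathbf y$, and a number $U\ge2$ that bounds $\|\mathbf B^{-1}\|$ and the magnitudes of all entries

**Find:** $\mathbf x$ with $\|\mathbf x-\mathbf B^{-1}\mathbf y\|_\infty\le1/U$

**Theorem 1 (Threshold).** *Fix $\Delta\ge3$ and a rational $h\in(-\frac12,\frac12)$.*

*(a) If $h\ge-\frac1{2(\Delta-1)}$, then Classify$(\Delta,h)$ takes expected time $\tilde O(n)$. For $h\ge0$ no degree bound is needed, and the time is $\tilde O(n+|E|)$.*

*(b) If $h$ is in the hard range, then for every $\gamma\ge1$, Classify$(\Delta,h)$ has an $\tilde O(n^\gamma)$ algorithm if and only if Solve has an $\tilde O(m^\gamma)$ algorithm.*

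*Proof.* See Appendix B. □

Without a degree bound, every fixed rational heterophily is therefore hard, however weak it is. Part (b) rests on the next theorem.

**Theorem 2 (Universality).** *Fix $\Delta\ge3$ and a rational $h$ in the hard range. Let $V\ge2$ be an integer. Let $\mathbf M\succeq\mathbf I/V$ be a symmetric $k\times k$ matrix with $m$ nonzero entries, and let $\mathbf y$ be a vector. Put $\Lambda=\log(mV)$, and suppose all entries of $\mathbf M$ and $\mathbf y$ are $O(\Lambda)$-bit rationals in $[-1,1]$.*

*In time $m\Lambda^{O(1)}$ one can construct a simple graph $G$ with maximum degree at most $\Delta$ and $O(m\Lambda^2)$ nodes, a set $R$ of $k$ terminal nodes, priors in $\{0,1\}$, and numbers $\varepsilon>0$ and $\lambda\ge1$ such that:*

*(a) $\mathbf H_G\succeq(mV)^{-O(1)}\mathbf I$;*

*(b) the Schur complement $\mathbf S$ of $\mathbf H_G$ onto $R$ satisfies $\|\mathbf S/\varepsilon-\mathbf M\|\le1/(4kV^3)$;*

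*(c) the beliefs of the terminals satisfy $\|\mathbf b_R/\lambda-\mathbf M^{-1}\mathbf y\|\le1/V$.*

*Proof.* The construction is in Section 5, and its analysis is in Appendix B. □

We now compare FaBP with the other methods. The SSL matrix $\mathbf I+\alpha(\mathbf D-\mathbf A)$ is SDD, and so is the symmetric form $\mathbf D-c\mathbf A$ of the RWR matrix. This remains true with arbitrary nonnegative edge weights. The following lemma is the standard M-matrix scaling, applied to (1).

**Lemma 1 (FaBP–SSL correspondence).** *Let $\mathbf H^{\rm hom}$ be the FaBP matrix for the factor $|h|$. If $\mathbf H^{\rm hom}\succ0$, then $\mathbf H$ is scaled-SDD. This holds whenever the power series $\sum_j(\mathbf I-\mathbf H)^j$ used in [12] converges.*

*If moreover $h>0$, put $\mathbf z=\mathbf H^{-1}\mathbf 1$. Then $\mathbf z>0$ and $b_i=z_ix_i$, where $\mathbf x$ minimizes the SSL energy*

$$\sum_i z_i(x_i-\phi_i)^2+c'\sum_{ij\in E}z_iz_j(x_i-x_j)^2 .$$

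*Proof.* See Appendix B. □

Beyond the threshold, not even an approximate correspondence survives.

**Theorem 3 (No correspondence).** *Fix $\Delta\ge3$ and a rational $h$ in the hard range. There are infinitely many graphs of maximum degree at most $\Delta$ with $\mathbf H\succ0$ and the following property. If $\mathbf P$ is scaled-SDD, sparse or not, and $\mathbf P\preceq\mathbf H\preceq\kappa\mathbf P$, then $\kappa\ge2^{\Omega(n)}$.*

*Proof.* See Appendix B. □

### 3.1 Arithmetic Examples

For the complete graph $K_4$, the eigenvalues of $(1-t^2)\mathbf H$ are $1-3t+2t^2$ and $1+t+2t^2$. Under homophily, positive definiteness ends at $t=1/2$, together with diagonal dominance. Under heterophily, diagonal dominance ends at $t=-1/2$, but positive definiteness persists on all of $(-1,0)$. The hard instances live in gaps of this kind.

A path of length $L$ acts like one edge with parameter $t^L$ (Lemma 6). For $t=-2/3$, lengths 2 and 3 give $4/9$ and $-8/27$. Heterophily thus supplies couplings of both signs.

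## 4 Analysis of Gadgets

Long paths give weak couplings, and these are negligible next to the term $\mathbf I$ in (1). We must cancel that term almost exactly, using only unweighted subgraphs and keeping the matrix positive definite. Throughout this section $s$ is rational and $qs>1$.

A *gadget* is a simple bipartite graph $K$ of maximum degree at most $\Delta$, with $\mathbf H_K\succ0$ and a root $r$ of degree at most $q$. Its *softness* $\sigma(K)<1$ is defined by

$$1-\sigma(K)=\min\{\mathbf x^T\mathbf H_K\mathbf x:\ x_r=1\}=1/(\mathbf H_K^{-1})_{rr}.$$

Negating the variables on one side of $K$ turns $t$ into $-t$. So positive definiteness and softness depend only on $s$. Define

$$\psi(\sigma)=\frac{s^2\sigma}{1-(1-s^2)\sigma},\qquad \beta=\frac1{1+s}. \tag{2}$$

The map $\psi$ is an increasing bijection of $[0,1]$. It satisfies $\psi(\beta)=s\beta$, $\psi'<1$ on $[0,\beta)$, and $\psi'\le s^{-2}$ on $[0,1]$. It multiplies the odds $\sigma/(1-\sigma)$ by $s^2$.

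**Lemma 2 (Joining).** *Connect the root of a gadget $K$ by an edge to an outside node $v$. Eliminating the variables of $K$ changes the quadratic form of the rest of the graph by $-\psi(\sigma(K))x_v^2$.*

*In particular, connect a new root to the roots of at most $q$ gadgets $K_i$. If $\sum_i\psi(\sigma(K_i))<1$, the result is a gadget, and this sum is its softness.*

*Proof.* See Appendix C. □

Trees have softness zero, so cycles are needed. We keep track of them through half-edges. A *stubbed tree* is a rooted tree $T$ in which each node $v$ carries $k_v$ *stubs*, and has at most $q$ children and stubs in total. Its matrix is

$$\mathbf H_T^-=\mathbf H_T-\psi(\beta)\operatorname{diag}(k_v).$$

When this matrix is positive definite, we define softness from it as above. A stub then behaves like a child of softness $\beta$.

**Lemma 3 (Stubbed trees).** *The softness values of stubbed trees are dense in $[0,1]$.*

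*Proof.* See Appendix C. □

This is where the threshold enters. A node with $q$ stubs has softness $qs\beta$, provided this is below 1, and $qs\beta>\beta$ exactly when $qs>1$. For example, $\Delta=3$ and $s=2/3$ give $\beta=3/5$ and $qs\beta=4/5$. At $s=1/2$ both numbers equal $2/3$, and nothing is gained.

**Lemma 4 (Density).** *Every point of $[0,1]$ is a limit of softness values of gadgets.*

*Proof.* We pair up the stubs of two copies of a tree, and then remove parallel edges. See Appendix C. □

**Lemma 5 (Precision).** *Given rationals $z\in[0,1)$ and $\eta\in(0,\frac12)$, one can construct a gadget $K$ with $O(\log\frac1\eta)$ nodes such that*

$$|\psi(\sigma(K))-z|\le\eta\qquad\text{and}\qquad\mathbf H_K\succeq\eta^{O(1)}\mathbf I .$$

*The time is polynomial in $\log\frac1\eta$ and the bit length of $z$.*

*Proof.* See Appendix C. □

## 5 Proposed Reduction

We now build the graph of Theorem 2. Here $t=-s$, the terminals are $r_1,\dots,r_k$, and $\delta=1/(4kV^3)$.

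- **Step 1 (Digits).** Choose $J=O(\Lambda)$ with $s^J\le\delta/(3k)$. By Lemma 8, write each nonzero $-M_{ij}$ with $i<j$, and each $y_i$, as $\sum_{p=0}^J\nu_pt^p$ up to error $s^J$, with digits $\nu_p\in\{0,\dots,q\}$. Let $N$ be the sum of all the digits. Let $\ell\ge2$ be the least even integer with $2^{\ell-1}\ge N$. Choose an even $L>2\ell$ as in Appendix B, and put $\varepsilon=s^L$.

- **Step 2 (Wires).** Hang a tree $T_i$ from $r_i$, in which $r_i$ has one child, other nodes have at most two, and all leaves have depth $\ell$. For each digit $\nu_p$ of $-M_{ij}$, add $\nu_p$ *wires*. A wire is a new path of length $L+p-2\ell$ from a leaf of $T_i$ to a leaf of $T_j$. Each leaf serves exactly one wire. If $r_i$ has no wires, $T_i$ is just $r_i$.

- **Step 3 (Seeds).** Hang a second such tree from $r_i$. For each digit $\nu_p$ of $y_i$, extend $\nu_p$ of its leaves by paths of length $p$, and give the end of each path prior 1. The tree has no other leaves, and is omitted if all these digits vanish.

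- **Step 4 (Gadgets).** By Lemma 5, build a gadget $K_i$ with $|\psi(\sigma(K_i))-(1-\varepsilon M_{ii})|\le\varepsilon\delta/3$. Connect its root to $r_i$.

The graph is simple. Nodes outside the gadgets have degree at most 3, and nodes inside have degree at most $\Delta$.

## 6 Conclusions

Does heterophily come for free? For positive definite FaBP systems with a fixed rational $h$, it does up to $h=-\frac1{2(\Delta-1)}$.

- *Threshold:* past that point, a nearly linear classifier would give a nearly linear solver for all sparse linear systems (Theorem 1).
- *Universality:* this needs no edge weights and no real-valued priors, and for $h<-\frac14$ degree three suffices (Theorem 2).
- *Correspondences:* the link with RWR and SSL holds under homophily and fails exponentially in the hard range (Lemma 1, Theorem 3).

For practitioners, Lemma 1 gives a test: if the matrix for $|h|$ is positive definite, Laplacian solvers apply after scaling. Otherwise, Theorem 3 shows that scaled-SDD preconditioners can be useless. Our results concern the worst case, and we report no experiments. Future work could address regular graphs, random graphs, and more than two classes.

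## Appendix A: Preliminaries

The quadratic form of (1) is

$$\mathbf x^T\mathbf H\mathbf x=\sum_vx_v^2+\sum_{uv\in E}\left(ax_u^2+ax_v^2-2c'x_ux_v\right). \tag{3}$$

Split the nodes into sets $R$ and $Q$, with $\mathbf H_{QQ}\succ0$. *Eliminating* $Q$ means minimizing (3) over its variables. The result is the form of the Schur complement

$$\mathbf S=\mathbf H_{RR}-\mathbf H_{RQ}\mathbf H_{QQ}^{-1}\mathbf H_{QR}.$$

We have $\mathbf H\succ0$ if and only if $\mathbf S\succ0$. In that case $(\mathbf H^{-1})_{RR}=\mathbf S^{-1}$ and $\mathbf S\mathbf b_R=\boldsymbol\phi_R-\mathbf H_{RQ}\mathbf H_{QQ}^{-1}\boldsymbol\phi_Q$. We call the last vector the *effective prior*.

**Lemma 6 (Forests).** *For a forest $T$ with $n$ nodes, $(\mathbf H_T^{-1})_{uv}=t^{d(u,v)}$, where $d$ is the distance and the entry is zero between components. Also $\mathbf H_T\succeq\mathbf I/n$. Consequently:*

*(a) Eliminating a tree that hangs from a node $r$ leaves the form of the remaining graph unchanged, and gives $r$ the effective prior $\sum_ut^{d(u,r)}\phi_u$, summed over the tree.*

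*(b) Eliminating the interior of a path of length $p$, whose interior nodes have degree two, leaves the edge term of (3) with $t$ replaced by $t^p$.*

*Proof.* We have $(1-t^2)\mathbf H_T=\mathbf I-t\mathbf A+t^2(\mathbf D-\mathbf I)$. Apply row $u$ to the vector $(t^{d(\cdot,v)})$, and let $d_u$ be the degree of $u$. If $u=v$, the result is $1-t^2$. If $d(u,v)=d\ge1$, it is

$$(1+t^2(d_u-1))t^d-t\left(t^{d-1}+(d_u-1)t^{d+1}\right)=0 .$$

This proves the formula. So $\mathbf H_T$ is invertible for all $t\in(-1,1)$. It equals $\mathbf I$ at $t=0$, and is therefore positive definite. The entries of its inverse are at most 1 in magnitude, which gives the bound.

For (a), the Schur complement of the tree onto $r$ is 1, which is just the term $x_r^2$ of (3). The effective prior is thus $(\mathbf H_T^{-1}\boldsymbol\phi)_r$. For (b), invert the block $\begin{pmatrix}1&t^p\\t^p&1\end{pmatrix}$ of the two endpoints and subtract the identity. □

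**Lemma 7 (Conditioning).** *If $\mathbf H_{QQ}\succeq\mu\mathbf I$ and $\mathbf S\succeq\mu'\mathbf I$ with $\mu,\mu'>0$, then $\mathbf H\succ0$ and*

$$\|\mathbf H^{-1}\|\le1/\mu+(1+\|\mathbf H\|^2/\mu^2)/\mu'.$$

*Proof.* We have $\mathbf H^{-1}=(\mathbf 0\oplus\mathbf H_{QQ}^{-1})+\mathbf X\mathbf S^{-1}\mathbf X^T$, where $\mathbf X$ stacks $\mathbf I$ on $-\mathbf H_{QQ}^{-1}\mathbf H_{QR}$. □

**Lemma 8 (Negative base).** *Let $t=-s$ and $qs>1$. For $y\in[-1,1]$ and $J\ge0$, there are digits $\nu_p\in\{0,\dots,q\}$ with $|y-\sum_{p=0}^J\nu_pt^p|\le s^J$.*

*Proof.* Put $y_0=y$, $\nu_p=\max(0,\lceil y_p\rceil)$ and $y_{p+1}=(\nu_p-y_p)/s$. By induction, $y_p\in[0,1/s]$ for $p\ge1$. Hence $\nu_p\le\lceil1/s\rceil\le q$. Finally, $y=\sum_{p\le J}\nu_pt^p+t^{J+1}y_{J+1}$. □

## Appendix B: Proofs of Section 3 (Theorems)

**Proof of Lemma 1.** A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. So $\mathbf z=(\mathbf H^{\rm hom})^{-1}\mathbf 1$ is positive. Let $\mathbf Z=\operatorname{diag}(\mathbf z)$. In row $i$ of $\mathbf Z\mathbf H\mathbf Z$, the diagonal entry exceeds the sum of the other magnitudes by $z_i$.

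For $h>0$, this says that $\mathbf Z\mathbf H\mathbf Z$ is $\mathbf Z$ plus the Laplacian with weights $c'z_iz_j$. The equation $\mathbf Z\mathbf H\mathbf Z\mathbf x=\mathbf Z\boldsymbol\phi$ is then the stationarity condition of the stated energy.

If the power series converges, then $0\prec\mathbf H\prec2\mathbf I$. This settles the case $h\ge0$. For $h<0$ we get $\mathbf H^{\rm hom}=(2\mathbf I-\mathbf H)+2a\mathbf D\succ0$. □

**Proof of Theorem 2.** Use the graph of Section 5. Note that $k\le m$, $N=O(m\Lambda)$ and $\ell=O(\Lambda)$.

*Wires.* Let $T$ be the forest formed by the trees $T_i$, and let $F$ be $T$ together with the wires. Write $n_T$ for the number of nodes of $T$, and put $\boldsymbol\Sigma=\mathbf H_T^{-1}$. Then $\|\boldsymbol\Sigma\|\le n_T$.

A wire $e$ for digit position $p$ has parameter $w_e=t^{L+p-2\ell}$, so $|w_e|\le w:=\varepsilon s^{-2\ell}$. By Lemma 6(b), eliminating the wire interiors from $\mathbf H_F$ leaves $\mathbf H_T+\mathbf W$. Here $\mathbf W$ is a direct sum, over disjoint pairs of leaves, of the blocks

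$$\frac1{1-w_e^2}\begin{pmatrix}w_e^2&-w_e\\-w_e&w_e^2\end{pmatrix}.$$

Thus $\mathbf W=\mathbf W_1+O(w^2)$ in spectral norm, where $\mathbf W_1$ has only the off-diagonal entries $-w_e$.

Suppose that $n_T^2w$ is below a small absolute constant. Then $\mathbf H_T+\mathbf W\succeq\mathbf I/(2n_T)$, and the Neumann series gives

$$(\mathbf H_T+\mathbf W)^{-1}=\boldsymbol\Sigma-\boldsymbol\Sigma\mathbf W_1\boldsymbol\Sigma+O(n_T^3w^2).$$

By Lemma 6, $\boldsymbol\Sigma_{RR}=\mathbf I$, and the entry of $\boldsymbol\Sigma$ between $r_i$ and a leaf of $T_i$ is $t^\ell$. So the terminal block of the inverse is $\mathbf I+\mathbf E+O(n_T^3w^2)$, where $E_{ii}=0$ and

$$E_{ij}=\sum_{\text{wires between }T_i,\,T_j}t^{2\ell}w_e=\varepsilon\sum_p\nu_pt^p .$$

The digits in this sum are those of $-M_{ij}$. Since $\|\mathbf E\|\le n_T^2w$, inverting the block shows that the Schur complement of $\mathbf H_F$ onto $R$ is

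$$\mathbf I-\mathbf E+O(n_T^4s^{-4\ell}\varepsilon^2). \tag{4}$$

Both $n_T$ and $s^{-\ell}$ are $(mV)^{O(1)}$, and neither depends on $L$. We can therefore choose an even $L=O(\Lambda)$, with $L>2\ell$, so that $n_T^2w$ is small enough and the error in (4) is at most $\varepsilon\delta/3$. Then $\varepsilon=(mV)^{-O(1)}$.

*Part (b).* The seed trees do not change the Schur complement, by Lemma 6(a). By Lemma 2, gadget $K_i$ subtracts $\psi(\sigma(K_i))$ from its $i$-th diagonal entry. Hence, up to the error in (4),

$$\mathbf S=\operatorname{diag}\big(1-\psi(\sigma(K_i))\big)-\mathbf E .$$

By Step 4, the diagonal part is within $\varepsilon\delta/3$ of that of $\varepsilon\mathbf M$. By Step 1, the off-diagonal parts differ by at most $\varepsilon ks^J\le\varepsilon\delta/3$ in spectral norm. Adding the three errors proves (b).

*Part (a).* Part (b) gives $\mathbf S\succeq\varepsilon\mathbf I/(2V)$. Let $Q$ be the set of non-terminals. The matrix $(\mathbf H_G)_{QQ}$ is block diagonal, with three kinds of blocks.

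- A gadget block dominates $\mathbf H_{K_i}$, which is covered by Lemma 5.
- A seed block is a principal submatrix of the matrix of a tree, which is covered by Lemma 6.
- The remaining block is a principal submatrix of $\mathbf H_F$. To bound $\mathbf H_F$, apply Lemma 7 to the wire interiors, using Lemma 6 and $\mathbf H_T+\mathbf W\succeq\mathbf I/(2n_T)$.

Every block thus has least eigenvalue at least $(mV)^{-O(1)}$. Since $\|\mathbf H_G\|=O(1)$, Lemma 7 proves (a).

*Part (c).* By Lemma 6(a), the effective prior on $R$ is $s^\ell(\mathbf y+\mathbf e)$ with $\|\mathbf e\|\le\delta$. Put $\lambda=s^\ell/\varepsilon\ge1$, and write $\mathbf S/\varepsilon=\mathbf M+\mathbf M'$ with $\|\mathbf M'\|\le\delta$. Then

$$\mathbf b_R/\lambda-\mathbf M^{-1}\mathbf y=(\mathbf M+\mathbf M')^{-1}(\mathbf e-\mathbf M'\mathbf M^{-1}\mathbf y).$$

The norm of this vector is at most $2V(\delta+\delta V\sqrt k)\le1/V$.

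*Size.* Each wire, seed and gadget accounts for $O(\Lambda)$ nodes, including its path in the trees. Hence

$$n=O((k+N)\Lambda)=O(m\Lambda^2). \tag{5}$$

Each of these pieces is computed in time $\Lambda^{O(1)}$. □

**Proof of Theorem 1(a).** We use the following result of [20]. Let $\mathbf P\succ0$ be SDD with $m$ nonzero entries. In expected time $m\log^{O(1)}m\cdot\log(1/\eta)$, one can solve $\mathbf P\mathbf x=\mathbf y$ with relative error $\eta$ in the norm $\|\mathbf x\|_{\mathbf P}=(\mathbf x^T\mathbf P\mathbf x)^{1/2}$.

In a row of $\mathbf H$ of degree $d$, the diagonal entry minus the other magnitudes is $1-ds/(1+s)$. If $qs\le1$, this is nonnegative for all $d\le\Delta$, so the solver applies directly.

For $h>0$ we recall the method of [1]. Put $\mathbf H_\mu=\mathbf H+\mu\mathbf I$, and suppose we know $\mathbf z>0$ with $\mathbf H_\mu\mathbf z>0$. For a large enough $\mu=O(n)$, the vector $\mathbf z=\mathbf 1$ will do. Scaling by $\mathbf z$ makes $\mathbf H_\mu$ SDD, so we can solve systems in it.

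Since $\mathbf H_{\mu/2}\preceq\mathbf H_\mu\preceq2\mathbf H_{\mu/2}$, iterative refinement with $O(\log(nU))$ such solves finds $\mathbf z'$ with $\|\mathbf H_{\mu/2}\mathbf z'-\mathbf 1\|_\infty\le\frac12$. The inverse of $\mathbf H_{\mu/2}$ is entrywise nonnegative, so $\mathbf z'>0$ and we can repeat with $\mu/2$.

After $O(\log(nU))$ halvings we have $\mu\le1/U$, and so $\mathbf H\preceq\mathbf H_\mu\preceq2\mathbf H$. A last round of refinement gives every belief within $1/(2U)$. □

**Proof of Theorem 1(b).** A fixed multiple of $\mathbf H$ is an integer matrix with $O(n)$ nonzero entries. So an algorithm for Solve gives one for Classify. For the converse, take an instance of Solve.

*Making the matrix positive definite.* Suppose row $i$ of $\mathbf B$ has its nonzero entries in columns $j_1,\dots,j_d$. With $u_{i,0}=0$ and new unknowns $u_{i,1},\dots,u_{i,d}$, replace its equation by

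$$u_{i,p}-u_{i,p-1}-B_{ij_p}x_{j_p}=0\quad(1\le p\le d),\qquad u_{i,d}=y_i .$$

The new matrix $\hat{\mathbf B}$ is square, of order $k\le2m$, with at most three nonzero entries per row. For any right-hand side, these equations determine $(\mathbf B\mathbf x)_i$ by telescoping. They therefore determine $\mathbf x$, and then the $u_{i,p}$. This gives $\|\hat{\mathbf B}^{-1}\|\le(mU)^{O(1)}$.

Form the normal equations and divide by a power of two. We obtain a system $\mathbf M\mathbf x^*=\mathbf y'$ with $O(m)$ nonzero entries, all in $[-1,1]$, and $\mathbf M\succeq\mathbf I/V_0$ for an integer $V_0=(mU)^{O(1)}$. It suffices to find $\mathbf x^*$ within $1/U$ in every coordinate.

*Recovering values from labels.* We bisect all coordinates at once. Let $\rho_0\ge kV_0$ and $Y\ge1+k\rho_0$ be the least such powers of two. Put $V=\max(V_0,\lceil4YU\rceil)$ and $\eta=2Y/V\le1/(2U)$. Start with $\mathbf x=\mathbf 0$ and $\rho=\rho_0$. We maintain

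$$\|\mathbf x^*-\mathbf x\|_\infty\le\rho+\eta,\qquad\|\mathbf x\|_\infty\le\rho_0-\rho .$$

Apply Theorem 2 to $\mathbf M$ and the vector $(\mathbf y'-\mathbf M\mathbf x)/Y$, whose entries lie in $[-1,1]$. Call Classify with a parameter $U'=(mU)^{O(1)}$ that is at least $V$ and satisfies $\mathbf H_G\succeq\mathbf I/U'$.

If $|x_i^*-x_i|\ge\eta$, then Theorem 2(c) shows that the belief of $r_i$ has the sign of $x_i^*-x_i$ and magnitude at least $1/V$. So its label is that sign.

Move every $x_i$ by $\rho/2$ in the direction of the label of $r_i$. If the direction is right, the new error is at most $\rho/2+\eta$. If it is wrong, the old error was below $\eta$, and the same bound holds. So we may halve $\rho$.

After $O(\log(mU))$ rounds, $\rho+\eta\le1/U$. Every call has $\tilde O(m)$ nodes, so the total time is $\tilde O(m^\gamma)$. If the classifier is randomized, repeat each call and take majority labels. □

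**Proof of Theorem 3.** For a large integer $V$, apply Theorem 2 with

$$k=3,\qquad\mathbf M=s\mathbf 1\mathbf 1^T+\mathbf I/V,\qquad\mathbf y=\mathbf 0 .$$

Here $-M_{ij}=t$ for $i\ne j$, and the expansion of Lemma 8 has the single nonzero digit $\nu_1=1$. So $N=3$, and (5) gives $n=O(\log V)$.

Suppose $\mathbf P\preceq\mathbf H\preceq\kappa\mathbf P$ with $\mathbf P$ scaled-SDD. Let $\mathbf P'$ be its Schur complement onto $R$. Schur complements preserve the order $\preceq$, preserve diagonal dominance, and commute with diagonal scaling. So $\mathbf P'\preceq\mathbf S\preceq\kappa\mathbf P'$, and $\mathbf P'$ is scaled-SDD. It is therefore a sum of terms $\mathbf v\mathbf v^T$ in which each $\mathbf v$ has at most two nonzero entries [3].

Let $\boldsymbol\Pi$ be the projection of $\mathbb R^3$ onto $\mathbf 1^\perp$. Each such $\mathbf v$ satisfies

$$\|\boldsymbol\Pi\mathbf v\|^2=\|\mathbf v\|^2-(\mathbf 1^T\mathbf v)^2/3\ge\|\mathbf v\|^2/3 .$$

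Using $\|\mathbf S/\varepsilon-\mathbf M\|\le1/(2V)$, we obtain

$$3\varepsilon s\le\operatorname{tr}\mathbf S\le\kappa\operatorname{tr}\mathbf P'\le3\kappa\operatorname{tr}(\boldsymbol\Pi\mathbf P'\boldsymbol\Pi)\le3\kappa\operatorname{tr}(\boldsymbol\Pi\mathbf S\boldsymbol\Pi)\le9\kappa\varepsilon/V .$$

Hence $\kappa\ge sV/3\ge2^{\Omega(n)}$. Each single graph admits a finite $\kappa$, with $\mathbf P$ a multiple of $\mathbf I$. So letting $V$ grow yields infinitely many graphs. □

## Appendix C: Proofs of Section 4 (Gadgets)

All graphs in this appendix are bipartite, so we may take $t=s$.

**Proof of Lemma 2.** Eliminating all of $K$ except its root leaves $(1-\sigma)x_r^2$, where $\sigma=\sigma(K)$. The new edge adds $ax_v^2+ax_r^2-2c'x_vx_r$. Minimizing over $x_r$ leaves $x_v^2$ times

$$a-\frac{c'^2}{1+a-\sigma}=-\psi(\sigma).$$

The eliminated block dominates $\mathbf H_K$, so it is positive definite. For a new root, the Schur complement is therefore $1-\sum_i\psi(\sigma(K_i))$, which proves the second claim. □

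This computation uses only the positive definiteness of the attached matrix. It therefore also applies to stubbed trees and to graphs with parallel edges.

**Proof of Lemma 3.** Let $X$ be the closure of the set consisting of $\beta$ and all softness values of stubbed trees. A single node shows that $0\in X$. By Lemma 2 and continuity, with stubs standing for the value $\beta$,

$$\sigma_1,\dots,\sigma_q\in X\ \text{ and }\ \sum_i\psi(\sigma_i)<1\quad\Longrightarrow\quad\sum_i\psi(\sigma_i)\in X. \tag{6}$$

We first show that $C=X\cap[0,\beta]$ is all of $[0,\beta]$. The set $C$ is compact and contains $0$ and $\beta$. Suppose it has gaps, and let $g>0$ be the length of the longest.

The gaps of $\psi(C)$ in $[0,\psi(\beta)]$ are the images of the gaps of $C$. Since $\psi'<1$ on $[0,\beta)$, each is strictly shorter than its preimage. So the longest has length $g'<g$. Consider

$$C'=\bigcup_{j=0}^{q-1}\big(j\psi(\beta)+\psi(C)\big).$$

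This set contains both endpoints of $[0,q\psi(\beta)]$, and its gaps in that interval have length at most $g'$. The interval contains $[0,\beta]$, because $q\psi(\beta)=qs\beta>\beta$. By (6), every point of $C'$ in $[0,\beta]$ belongs to $C$. So all gaps of $C$ have length at most $g'$, a contradiction.

Now suppose $[0,\xi]\subseteq X$ with $\beta\le\xi<1$. Using $q$ equal values in (6) gives $[0,\min(1,q\psi(\xi))]\subseteq X$. By (2), $q\psi(\xi)\ge qs\,\xi$. Since $qs>1$, finitely many repetitions give $X=[0,1]$. Removing the single extra point $\beta$ does not affect density. □

**Proof of Lemma 4.** *Pairing the stubs.* Let $T$ be a stubbed tree with $\mathbf H_T^-\succ0$. Take two copies of $T$, and join the two copies of each node $v$ by $k_v$ parallel edges. Root the result at the root of the first copy. This multigraph is bipartite and obeys the degree bounds of a gadget.

Its matrix splits over vectors that are symmetric or antisymmetric under exchange of the copies. On the symmetric part, each joining edge contributes $a-c'=-s/(1+s)=-\psi(\beta)$. On the antisymmetric part, it contributes $a+c'>0$. So the two blocks are $\mathbf H_T^-$ and a matrix $\mathbf H_T^+\succeq\mathbf H_T$, and the multigraph is positive definite.

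Let $\chi^\pm$ be the root entries of the inverses of $\mathbf H_T^\pm$. By Lemma 6, $0<\chi^+\le1$. By Lemma 3, the possible values of $\chi^-$ are dense in $[1,\infty)$. The root entry of the inverse for the multigraph is $(\chi^-+\chi^+)/2$. Its softness therefore has odds

$$\frac{\sigma}{1-\sigma}=\frac{\chi^-+\chi^+}2-1 .$$

Attach a path of length $j$ to the root, and make its far end the new root. By Lemma 2, this multiplies the odds by $s^{2j}$.

Given a target $\zeta>0$ and a large $j$, choose $T$ with $|\chi^--2\zeta s^{-2j}|\le1$. The resulting odds are $\zeta+O(s^{2j})$. Letting $j\to\infty$ shows that every point of $[0,1]$ is a limit of softness values of these multigraphs.

*Removing parallel edges.* Let $K$ be one of these multigraphs, with root $r$ and softness $\sigma$. Its edge multiplicities are at most $q$. Build a graph $\tilde K$ with nodes $(v,i)$, where $v$ is a node of $K$ and $i\in\mathbb Z_q$. For each adjacent pair $u,v$, fix an order and number the edges between them $0,1,\dots$. Replace edge number $p$ by the $q$ edges from $(u,i)$ to $(v,i+p)$.

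The graph $\tilde K$ is simple and bipartite, and $(v,i)$ has the same degree as $v$. Given a vector $\mathbf x$ on $\tilde K$, put $\bar x_v=(\sum_ix_{(v,i)}^2)^{1/2}$. Since $c'>0$, the Cauchy–Schwarz inequality and (3) give

$$\mathbf x^T\mathbf H_{\tilde K}\mathbf x\ge\bar{\mathbf x}^T\mathbf H_K\bar{\mathbf x}.$$

Hence $\mathbf H_{\tilde K}\succ0$.

Add a new root adjacent to the $q$ nodes $(r,i)$. The graph remains simple and bipartite, and it obeys the degree bounds. Fix the value 1 at the new root. The form is strictly convex in the other variables and invariant under $i\mapsto i+1$, so its minimizer does not depend on $i$. By the computation in Lemma 2, the minimum is $1-q\psi(\sigma)$.

Whenever $q\psi(\sigma)<1$, we have thus built a gadget of softness $q\psi(\sigma)$. The map $q\psi$ is continuous and sends $[0,\psi^{-1}(1/q))$ onto $[0,1)$. This proves the lemma. □

**Proof of Lemma 5.** Put $\alpha=\beta/2$ and $\theta=\psi'(\alpha)<1$. The derivative $\psi'$ is at most $\theta$ on $[0,\alpha]$.

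By Lemma 4, there is a finite family of gadgets, including the single node, with the following property. For every $z'\in[0,1]$, some member $K$ has a value $d=\psi(\sigma(K))$ with

$$0\le d\le z'\le d+\psi(\alpha).$$

This family depends only on $s$ and $\Delta$, and its values $d$ are rational.

Put $z_0=\psi^{-1}(z)<1$. Given $z_j$, choose a member $K^{(j)}$ of the family for $z'=z_j$, with value $d_j$, and put $z_{j+1}=\psi^{-1}(z_j-d_j)\in[0,\alpha]$. Each step adds $O(1)$ bits.

For $p\ge1$, take a path $v_0,\dots,v_p$ rooted at $v_0$, and attach a copy of $K^{(j)}$ to $v_j$ for each $j<p$. Every $v_j$ has at most two children, and $2\le q$. By Lemma 2, the softness $\sigma_j$ of the part rooted at $v_j$ satisfies

$$\sigma_p=0,\qquad\sigma_j=d_j+\psi(\sigma_{j+1}).$$

Downward induction gives $0\le\sigma_j\le z_j<1$ and $z_j-\sigma_j\le\theta^{p-j}\alpha$. In particular, every part is a gadget. For the whole gadget $K$ we get $|\psi(\sigma(K))-z|\le s^{-2}\theta^p$. So $p=O(\log\frac1\eta)$ suffices, and $K$ has $O(p)$ nodes.

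Finally, a fixed multiple of $\mathbf H_K$ is a positive definite integer matrix, so its determinant is at least 1. All its eigenvalues are $O(1)$, and there are $O(p)$ of them. Hence the least eigenvalue is at least $2^{-O(p)}=\eta^{O(1)}$. □
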